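# Capability Assessment Without Realizability: Optimal Rates for Arbitrary Agents and Changing Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

A capability model tells users what a black-box AI agent will do, so that they can plan for their own goals. Existing guarantees for learning such models assume that the agent is a fixed Markov process over the user's vocabulary. We remove this assumption. The agent may have hidden state, change over time or act adversarially, and each of $K$ episodes may bring a new goal.

For any library of $d$ rules with arbitrary Boolean conditions, a polynomial-time algorithm publishes models whose broken promises and missed guarantees both total $\tilde O(d\sqrt K)$, whatever the number of states. This rate is optimal, and no learner that maintains an optimistic model can beat $K^{2/3}$. For unrestricted modeling languages we give a bound in terms of description length.

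We also determine the cost of learning everything that the vocabulary can guarantee. If a capability has at most $m$ outcomes in each state, the minimax regret is $\tilde\Theta(K^{m/(m+2)})$, attained in polynomial time for fixed $m$. The $\sqrt K$ rates recently proved for a single goal therefore fail for changing goals as soon as $m\ge3$.

## 1 Introduction

We study how to learn the capabilities of an agent that does not fit the vocabulary used to describe it. Bramblett et al. (2025) learn conditional probabilistic rules by testing a pessimistic model against an optimistic one. They prove convergence in the limit, provided that the agent's true model is expressible in the vocabulary.

Their experiments show how restrictive this proviso is. A coarse representation merges states that behave differently, and tie-breaking preferences make lifted rules overstate what an agent can do. They leave open how to avoid a table of all transitions, and how to separate an agent's preferences from its structural constraints.

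More data does not repair an inadequate vocabulary. Suppose a robot puts a block on the left or right shelf according to a cue that the vocabulary omits. If each shelf is used half the time, a frequency estimate promises every user success with probability $1/2$. Yet if the cue is correlated with the goal, every user may get the wrong shelf. The dependable statement is weaker: the block ends up on some shelf.

We therefore learn *lower bounds* on outcome probabilities. Every agent satisfies some such bounds. They describe what it does regardless of its hidden preferences, and they leave the remaining probability unassigned. Work on robust MDPs and Markov games studies related guarantees for one fixed goal (Sec. 5). A capability model must also serve goals that have not yet been posed.

Our algorithm rests on two observations. First, a plan's promise can be written as a sum of bets on individual rules, so a broken promise can be charged to the rules it used. Second, a small subsidy to claims that exceed the published level forces the assessor to accept true claims, even when nobody tests them. The algorithm needs neither query synthesis nor a simulator that can revert.

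The contributions are: (1) a formulation of capability learning with no assumption on the agent (Sec. 2); (2) a market algorithm for it (Sec. 3); and (3) the following rates, each optimal up to logarithms in the displayed parameters for large $K$ (Sec. 4).

| Benchmark | Regret at fixed horizon |
|---|---|
| Best true model over a library of $d$ rules | $\tilde\Theta(d\sqrt K)$ |
| Any true $\ell$-bit model, for a planner making $N$ queries | $\tilde\Theta(\sqrt{N\ell K})$ |
| Best guarantee in the vocabulary, with $m$ outcomes | $\tilde\Theta(K^{m/(m+2)})$ |

## 2 Formal Framework

Let $S$ be a finite set of symbolic states, obtained through any representation function, and let $C$ be a finite set of capabilities. In episode $k\le K$ a user brings a *task*, consisting of a start state $s_1$ and a reward $r:S\to[0,1]$. The user calls capabilities $c_1,\dots,c_H$, observes $s_2,\dots,s_{H+1}$, and receives $R_k=r(s_{H+1})$. Tasks may depend on the entire past.

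Let $\mathcal F_{k,t}$ be the history up to and including the choice of $c_t$ in episode $k$. Let $p_{k,t}$ be the conditional law of $s_{t+1}$ given $\mathcal F_{k,t}$. **We place no restriction on these laws.**

**Definition 1.** A *set-valued model* $\mathcal P$ assigns to each pair $(s,c)$ a nonempty compact convex set $\mathcal P(s,c)$ of distributions on $S$. It *holds* in episode $k$ if $p_{k,t}\in\mathcal P(s_t,c_t)$ for all $t$. Write
$$\underline{\mathcal P}(s,c,v)=\min_{p\in\mathcal P(s,c)}\langle p,v\rangle .$$
Its value for a task is $V^{\mathcal P}=V^{\mathcal P}_1(s_1)$, where $V^{\mathcal P}_{H+1}=r$ and $V^{\mathcal P}_t(s)=\max_c\underline{\mathcal P}(s,c,V^{\mathcal P}_{t+1})$.

This is the expected reward that a user who knew $\mathcal P$ could guarantee. The realizable setting is the case where a model made of singletons always holds.

### 2.1 Rule Models

**Definition 2.** A *library* consists of $d$ rules $(\phi_i,\psi_i)$. The condition $\phi_i(s,c)$ and outcome $\psi_i(s,c,s')$ are arbitrary $\{0,1\}$-valued formulas. A *rule model* is a vector of levels $\theta\in[0,1]^d$. It *holds* in an episode if, for every $i$ and at every call satisfying $\phi_i$, the outcome $\psi_i$ has conditional probability at least $\theta_i$.

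Rules may overlap. They may also be lifted, in which case $d$ does not grow with the number of objects. An agent that treats objects asymmetrically then satisfies a lifted rule at the level of its worst grounding.

Users may run any planner, but must report how their promises depend on the rules. Fix a weight bound $\Lambda\ge1$.

**Definition 3.** A *certificate* under $\theta$ for a task and a policy $(\pi_t:S\to C)_{t\le H}$ consists of real functions $V_1,\dots,V_H$, together with $V_{H+1}=r$, and weights $w_{t,i}(s)\in[0,\Lambda]$. A weight must be zero unless $\phi_i(s,\pi_t(s))=1$. For all $t,s,s'$ we require
$$V_t(s)\le V_{t+1}(s')+\sum_i w_{t,i}(s)\bigl(\theta_i-\psi_i(s,\pi_t(s),s')\bigr).\tag{1}$$
Its *promise* is $V_1(s_1)$. The largest certifiable promise is denoted $V^\pi_\theta$.

Certificates are the dual form of worst-case policy evaluation. Let $\mathcal P_\theta(s,c)$ be the set of distributions meeting every level that applies at $(s,c)$.

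**Lemma 1.** *Suppose these sets are nonempty.*

1. *If at each $(s,c)$ the applicable rules of positive level have mutually exclusive outcomes, then $\Lambda=1$ gives $\max_\pi V_\theta^\pi=V^{\mathcal P_\theta}$.*
2. *In general, $\max_\pi V_\theta^\pi\ge V^{\mathcal P_{\theta'}}$, where $\theta'_i=(\theta_i-1/\Lambda)^+$.*

Part 1 covers ordinary conditional-effect models with disjoint conditions and distinct resulting states. All proofs are in Appendix A.

### 2.2 Capability Learning Problem

Before episode $k$ the assessor publishes a model $\theta_k$. The user executes a policy certified under $\theta_k$ and reports the weights at the visited states. We measure two errors, which quantify failures of soundness and of completeness.

**Definition 4.** The *overclaim* is $\sum_k(\text{promise}_k-R_k)$. The *underclaim* relative to $\theta^\star$ on an interval $I$ of episodes is
$$\sum_{k\in I}\ \sup_{\text{tasks},\,\pi}\ \bigl(V^\pi_{\theta^\star}-V^\pi_{\theta_k}\bigr)^+ .$$
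The *regret* against a model is the sum of its optimal values on the tasks posed, minus $\sum_kR_k$.

Underclaim ranges over all tasks and policies, including those never tried. If users plan optimally in the published model, regret against $\theta^\star$ is at most overclaim plus underclaim.

## 3 Claim Markets

### 3.1 The Market

A market has countably many *bidders* $j$, with prior weights $\nu_j>0$ summing to at most 1, and a subsidy rate $\eta\in(0,1]$. A query $q$ asks for a lower bound on an expectation. Bidder $j$ offers $b_j(q)\in[0,1]$. Each bidder has wealth $\mu_j$, initially zero.

In each episode the market does the following.

1. **Allowance.** Add $\nu_j/K$ to each $\mu_j$.
2. **Quotes.** Answer each query, possibly chosen adaptively, with
$$\theta(q)=\min\Bigl\{x\ge0:\ \sum_j\mu_j\,(b_j(q)-x)^+\le1\Bigr\}.$$
Put $a_j(q)=(b_j(q)-\theta(q))^+$. Let $A_{j,k}$ be the maximum of $a_j(q)$ over this episode's queries, or zero if there are none.
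3. **Tests.** At call $t$, receive an answered query $q_t$ and a stake $u_t\ge0$, both determined by $\mathcal F_{k,t}$. Then observe $z_t\in[0,1]$. The stakes satisfy $\sum_tu_t\le1$, and a call without a test has stake zero.
4. **Settlement.** Update
$$\mu_j\leftarrow\mu_j\Bigl(1+\eta A_{j,k}-\tfrac12\sum_tu_t\,a_j(q_t)\bigl(\theta(q_t)-z_t\bigr)\Bigr).$$

Bidders above the quote collect the subsidy and pay when the quote proves too high. Call bidder $j$ *right* in an episode if $\mathbb E[z_t\mid\mathcal F_{k,t}]\ge b_j(q_t)$ whenever $u_t>0$.

**Lemma 2.** *Let $Q$ be the total number of queries.*

*(a) Always, $\sum_{k,t}u_t(\theta(q_t)-z_t)\le2(1+\eta Q)$.*

*(b) With probability at least $1-\delta$, for every bidder $j$ and every interval $I$ throughout which $j$ is right,*
$$\sum_{k\in I}A_{j,k}\le\frac4\eta\ln\frac{2K(K+Q)}{\nu_j\delta}.$$

### 3.2 Publishing Rule Models

Run one market for each rule. Its bidders are $j=1,\dots,K$, with constant bids $j/K$ and priors $1/K$. Query market $i$ once per episode and publish the quote as $\theta_{k,i}$. At call $t$, test this quote with stake $w_{t,i}(s_t)/(\Lambda H)$ and observation $\psi_i(s_t,c_t,s_{t+1})$.

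### 3.3 Answering a Planner in Any Language

A language such as decision diagrams has too many rules to list. In that case the assessor answers a planner's queries directly.

A *claim* is a function $h(s,c,v)\in[0,1]$, defined for $v:S\to[0,1]$. It *holds* in an episode if $\langle p_{k,t},v\rangle\ge h(s_t,c_t,v)$ for all $t$ and $v$. A claim may express a single rule or a whole model $\underline{\mathcal P}$. A finite set $M$ of claims *$g$-supports* $\mathcal P$ if $\max_{h\in M}h\ge\underline{\mathcal P}-g$ everywhere.

Fix a prefix-free language of claims, and let $|h|$ be the length of $h$ in bits. Run one market for each step $t$, with the claims as bidders and priors $2^{-|h|}$.

The planner selects an *envelope* of triples $(t,s,c)$, as heuristic search does. It sets $V_{H+1}=r$ and computes
$$V_t(s)=\max\{\theta_t(s,c,V_{t+1}):(t,s,c)\text{ is in the envelope}\},$$
where $\theta_t$ is the quote of market $t$ and an empty maximum is zero. It may use further queries to choose the envelope, up to $N$ queries in all per episode.

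The user is promised $V_1(s_1)$ and acts greedily. Call $t$ tests the chosen quote in market $t$, with stake 1 and observation $V_{t+1}(s_{t+1})$. After leaving the envelope, the user acts arbitrarily and makes no more tests.

## 4 Results

We address four questions. *(Q1) Can explicit models of arbitrary agents be learned efficiently? (Q2) What is the best trade-off between soundness and completeness? (Q3) Can the modeling language be unrestricted? (Q4) How far does assessment generalize across goals?*

### 4.1 Explicit Rule Models

**Theorem 1.** *For every agent, library and sequence of users, the assessor of Sec. 3.2 has these properties.*

*(a) Its overclaim is always at most $2\Lambda Hd(1+\eta K)$.*

*(b) With probability at least $1-\delta$, for every interval $I$ and every $\theta^\star$ that holds throughout $I$, its underclaim is at most*
$$\Lambda Hd\Bigl(1+\frac4\eta\ln\frac{4dK^3}{\delta}\Bigr).$$

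*(c) Each episode takes $O(d(K+H))$ arithmetic operations and formula evaluations.*

This answers Q1. With $\eta=K^{-1/2}$, both errors are $\tilde O(\Lambda Hd\sqrt K)$, with no dependence on the number of symbolic or hidden states.

The same algorithm tracks an evolving agent. Suppose the run splits into $J$ intervals with unknown endpoints, each with its own true model. With $\eta=\sqrt{J/K}$ and optimal planning, regret against this moving benchmark is $\tilde O(\Lambda Hd\sqrt{JK})$.

**Theorem 2.** *Let $T\ge\max(d,8)$ be an integer, let $K\ge dT^3$, and let $H=\Lambda=1$. There is a library of $d+1$ rules for which the following statements hold.*

*(a) For every assessor there are an agent, users, and a model $\theta^\star$ holding throughout, such that*
$$\mathbb E[\text{overclaim}]\ge2^{-10}dT^2\quad\text{or}\quad\mathbb E[\text{underclaim}]\ge2^{-10}dK/T^2 .$$

*(b) Every learner, whether or not it publishes models, has expected regret at least the smaller of these two bounds on some such instance.*

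This answers Q2, since Theorem 1 with $\eta=T^2/K$ matches part (a) up to a logarithm. For $K\ge\max(d,8)^4$, two choices of $T$ are of particular interest.

- Taking $T=\lfloor K^{1/4}\rfloor$ gives regret $\Omega(d\sqrt K)$.
- Taking $T=\lfloor(K/d)^{1/3}\rfloor$ gives the cost of optimism. For large $K$, an assessor whose models dominate all true models with probability $1-1/K$ has expected overclaim $\Omega(d^{1/3}K^{2/3})$.

Keeping the published model above the truth is therefore incompatible with the optimal rate.

### 4.2 Unrestricted Languages

In the next theorem, $V^{\mathcal P}$ is computed on the planner's envelope.

**Theorem 3.** *The assessor of Sec. 3.3 always has overclaim at most $2(H+\eta NK)$. With probability at least $1-\delta$, the following holds for every interval $I$, every set $M$ of claims holding throughout $I$, and every $\mathcal P$ that $M$ $g$-supports:*
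$$\sum_{k\in I}\bigl(V_k^{\mathcal P}-\text{promise}_k\bigr)^+\le Hg|I|+\frac{4H}{\eta}\,\ell(M),$$
*where*
$$\ell(M)=\sum_{h\in M}\Bigl(|h|+\ln\frac{4HNK^2}{\delta}\Bigr).$$
*In particular, if $M$ holds in all episodes and $\ell(M)\le\ell$, then $\eta=\min\{1,\sqrt{H\ell/(NK)}\}$ gives regret at most*
$$2H+HgK+6\sqrt{HN\ell K}.$$

This answers Q3. The number of interactions depends on the size of a true model and on the planner's effort. The running time still depends on the number of claims in the language.

The dependence on $N$, $\ell$ and $K$ is necessary up to logarithms, even for Markov agents. Take $H=1$ and $n$ start states, each visited $K/n\ge N$ times. In each state, let one of $N\ge2$ capabilities be slightly better than the others. Such a model takes $\lceil n\log_2N\rceil$ bits. The $N$-armed bandit lower bound of Auer et al. (2002) gives regret $\Omega(\sqrt{NK/n})$ in each state, hence $\Omega(\sqrt{nNK})$ in total.

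### 4.3 Generalization Across Goals

We now drop the library and compete with the best guarantee that any true set-valued model provides.

**Theorem 4.** *Fix $m\ge2$. Suppose that an unknown $\mathcal P$ holds in every episode, and that each set $\mathcal P(s,c)$ is supported on an unknown set of at most $m$ states.*

*(a) An algorithm running in time polynomial in $K,H,|S|,|C|$ has, on any task sequence and with probability at least $1-\delta$, regret*
$$O_m\Bigl(H|S||C|\;K^{m/(m+2)}\sqrt{\log(HK|S||C|/\delta)}\Bigr).$$

*(b) Every learner has expected regret $\Omega_m(K^{m/(m+2)})$ on some instance with $H=1$, $|C|=2$ and $|S|=m+2$. If $K\le e^{(m-1)/8}$, there is such an instance with expected regret at least $K/(64m)$.*

This answers Q4. A Markov agent with changing goals admits $\sqrt K$ regret, because one transition estimate serves every goal. An arbitrary agent with one goal also admits $\sqrt K$ regret (Appel and Kosoy 2025). With both difficulties present, the exponents are $1/2,\ 3/5,\ 2/3,\ 5/7,\dots$ for $m=2,3,4,5,\dots$

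Restricting the model to a finite library of rules restores the $\sqrt K$ rate, by Theorem 1. Rules thus have a statistical benefit in addition to being interpretable.

## 5 Related Work

Verma, Karia and Srivastava (2023) and Bramblett et al. (2025) learn stochastic capability models under realizability. Safe action-model learning (Stern and Juba 2017; Juba and Stern 2022) and the sound and complete version spaces of Aineto and Scala (2024) also assume an exact model in the class. Suilen et al. (2022) learn probability intervals around an underlying MDP. Set-valued abstractions and lower expectations are classical (Walley 1991; Givan, Leach and Dean 2000).

The closest regret bounds concern games with an unobserved opponent. Tian et al. (2021) obtained $\tilde O(K^{2/3})$, Liu et al. (2026a) made the bound adapt to the opponent, and Liu et al. (2026b) obtained a $\sqrt K$ rate. These results treat one tabular game with a fixed reward. They allow simultaneous moves, and we do not improve on them in that setting.

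Appel and Kosoy (2025) give a general theory for set-valued models with a fixed reward, leaving computational efficiency aside. Their estimator is a prediction market. Their framework might be adapted to give a statistical bound resembling Theorem 3, but it solves a minimax problem over policies and hypotheses in every round. Our markets answer local queries. To our knowledge, the trade-off in Theorems 1–2 and the exponent in Theorem 4 are new.

Several ingredients come from earlier work. Markets of hypotheses appear in Garrabrant et al. (2016). Oesterheld, Demski and Conitzer (2023) give hypotheses an allowance and let them bid with promises, obtaining asymptotic guarantees. Zhao and Ermon (2021) let users bet against a forecaster. Trading off two errors when only one is observed is the apple-tasting problem (Helmbold, Littlestone and Long 2000; Chase and Mehalel 2024). Our quote has the form of a reservation price (Weitzman 1979), and the allowance acts like fixed share (Herbster and Warmuth 1998). Theorem 4 uses the ellipsoid approximation of Abdelkader and Mount (2018) and the spherical-cap packing familiar from Dudley (1974).

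## 6 Conclusions and Future Work

Capability models can be learned with finite-time guarantees even when the vocabulary is inadequate and the agent changes. For explicit rules, the cost depends on the number of rules and is independent of the number of states. For unrestricted set-valued models, the number of outcomes determines the exact exponent. The optimal dependence on the horizon remains open, as does efficient computation of quotes for languages such as decision diagrams.

## Appendix A. Formal Proofs

### A.1 Certificates

*Proof of Lemma 1.* Maximize (1) over the weights and apply the minimax theorem. The largest certificate is given by
$$V_t(s)=\min_p\Bigl[\langle p,V_{t+1}\rangle+\Lambda\sum_{i\text{ applicable}}\bigl(\theta_i-p(\psi_i)\bigr)^+\Bigr].$$
Choosing $p\in\mathcal P_\theta(s,\pi_t(s))$ bounds this by $\underline{\mathcal P_\theta}(s,\pi_t(s),V_{t+1})$. Hence all values lie in $[0,1]$.

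For part 1, let $p$ have total deficiency $\Delta=\sum_i(\theta_i-p(\psi_i))^+$. The events are disjoint and their levels sum to at most 1. We can therefore move mass $\Delta$ into the deficient events and obtain a member of $\mathcal P_\theta$. This raises the expectation by at most $\Delta$, so the two minima agree.

For part 2, each $p$ either lies in $\mathcal P_{\theta'}$ or pays a penalty greater than 1. Both parts now follow by backward induction. ∎

### A.2 The Market

*Proof of Lemma 2.* Every settlement factor is at least $1/2$, so wealth stays nonnegative.

(a) Let $\kappa(q)=\sum_j\mu_ja_j(q)$. Then $\kappa(q)\le1$, with equality by continuity if $\theta(q)>0$. Consequently
$$\kappa(q)(\theta(q)-z)\ge\theta(q)-z\qquad\text{for all }z\in[0,1].$$
Allowances add at most 1 to the total wealth. Subsidies add at most $\eta Q$, because $\sum_j\mu_jA_{j,k}\le\sum_q\kappa(q)$ in each episode. Tests remove
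$$\tfrac12\sum_{k,t}u_t\,\kappa(q_t)\bigl(\theta(q_t)-z_t\bigr).$$
The final wealth is nonnegative, which proves (a). The same accounting shows that total wealth never exceeds $1+Q+K/2\le2(K+Q)$.

(b) Fix $j$ and write $Y_k=\sum_tu_ta_j(q_t)(\theta(q_t)-z_t)$. Let $Y'_k$ retain only the terms with $\mathbb E[z_t\mid\mathcal F_{k,t}]\ge b_j(q_t)$. This selection is determined by $\mathcal F_{k,t}$.

Each retained term has conditional mean at most $-u_ta_j(q_t)^2$. By Cauchy–Schwarz and $\sum_tu_t\le1$,
$$(Y'_k)^2\le\sum_{t\text{ retained}}u_ta_j(q_t)^2 .$$
Thus $\mathbb E[Y'_k+(Y'_k)^2\mid\mathcal F_{k,1}]\le0$.

For $|y|\le1$ we have $(1-y/2)^{-1}\le1+(y+y^2)/2$. For each starting episode $k_0$, the products
$$\prod_{k=k_0}^{k_1}(1-Y'_k/2)^{-1}$$
therefore form a nonnegative supermartingale in $k_1$. By Ville's maximal inequality, they stay below $K/(\nu_j\delta)$ except with probability $\nu_j\delta/K$. Take a union bound over $j$ and $k_0$.

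Suppose $j$ is right throughout $I=[k_0,k_1]$, so that $Y_k=Y'_k$ there. Its wealth is at least $\nu_j/K$ after the allowance in episode $k_0$. Each settlement multiplies it by
$$1+\eta A_{j,k}-\tfrac12Y_k\ \ge\ \bigl(1-\tfrac12Y_k\bigr)\bigl(1+\tfrac23\eta A_{j,k}\bigr)\ \ge\ \bigl(1-\tfrac12Y_k\bigr)e^{\eta A_{j,k}/2}.$$
Here we used $|Y_k|\le1$ and $\ln(1+2x/3)\ge x/2$ on $[0,1]$. Comparing with the bound on total wealth gives
$$2(K+Q)\ge\frac{\nu_j}{K}\cdot\frac{\nu_j\delta}{K}\cdot\exp\Bigl(\frac\eta2\sum_{k\in I}A_{j,k}\Bigr).$$
Taking logarithms proves (b). ∎

### A.3 Learning Explicit Rule Models

*Proof of Theorem 1.* (a) Sum (1) along the executed trajectory:
$$\text{promise}_k-R_k\le\sum_i\sum_tw_{t,i}(s_t)\bigl(\theta_{k,i}-\psi_i(s_t,c_t,s_{t+1})\bigr).$$
Each weight is $\Lambda H$ times the corresponding stake. Apply Lemma 2(a) with $Q=K$ to each market.

(b) Put $\Delta_k=\sum_i(\theta^\star_i-\theta_{k,i})^+$. Subtracting $\Lambda(H+1-t)\Delta_k$ from $V_t$ turns any certificate under $\theta^\star$ into one under $\theta_k$. Hence
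$$V^\pi_{\theta^\star}-V^\pi_{\theta_k}\le\Lambda H\Delta_k$$
for every task and policy.

If $\theta_i^\star<1/K$, rule $i$ contributes at most 1 to $\sum_{k\in I}\Delta_k$. Otherwise bidder $\lfloor K\theta_i^\star\rfloor$ of market $i$ is right throughout $I$, and its bid is within $1/K$ of $\theta_i^\star$. Lemma 2(b), with failure probability $\delta/d$, bounds the contribution by $1+(4/\eta)\ln(4dK^3/\delta)$. Sum over $i$.

(c) The bids are already sorted, so a quote takes $O(K)$ operations. Settlement needs only the scalar $\sum_tu_t(\theta_{k,i}-z_t)$ and one pass over the bidders. ∎

### A.4 Optimality of the Trade-off

*Proof of Theorem 2.* We construct an agent whose success probabilities decline slowly. Occasionally one of them stops declining, and the learner must pay to find out whether this has happened.

**The instance.** Put
$$g=\frac1{4T},\qquad \rho=\frac d{4T}\le\frac14,\qquad n=\Bigl\lceil\frac{T^2}{16}\Bigr\rceil\le\frac{T^2}{12},\qquad L=\Bigl\lfloor\frac KT\Bigr\rfloor .$$
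Then $gn\ge T/64$ and $L\ge K/(2T)\ge2dn$.

There is one start state. Capability $0$ always leads to a state $\bot$. Each capability $i\in\{1,\dots,d\}$ leads to its own success state or its own failure state. Rule $0$ describes the move to $\bot$, and rule $i$ describes the success of capability $i$.

The first $TL$ episodes form $T$ phases of length $L$. In any remaining episodes, $r=0$ and all capabilities succeed. Phase $t$ has threshold $\tau_t=3/4-(2t-1)g$, so $\tau_t\pm g\in[1/4,3/4]$.

Draw the agent in advance as follows. Capabilities $1,\dots,d$ begin *live*. A phase is *open* if fewer than $d/2$ of them have retired. In an open phase, with probability $\rho$, a uniformly chosen live capability is *special*, and it retires when the phase ends. The success probabilities in phase $t$ are:

- $\tau_t+g$ for the special capability;
- $\tau_t-g$ for the other live capabilities;
- $1$ for retired capabilities.

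The phase's task pays 1 for the success of a live capability, $\tau_t$ for $\bot$, and zero otherwise. Under any $\theta$, calling a live $i$ has value exactly $\theta_i$.

Set $\theta^\star_0=1$. Set $\theta^\star_i=\tau_t+g$ if $i$ is special in phase $t$, and $\theta_i^\star=0$ if it is never special. Since $\tau_t+g=\tau_{t-1}-g$, this model holds throughout. Its optimal value in phase $t$ is at least $\tau_t$, and at least $\tau_t+g$ if there is a special capability.

At most $d/4$ capabilities retire in expectation. By Markov's inequality, each phase is open with probability at least $1/2$.

**Indistinguishability.** Condition on the history before an open phase. Let $P_0$ be the law when no capability is special, and $P_i$ the law when $i$ is special. Let $E_i$ be the event that $i$ is called at least $n$ times in the phase.

If each capability's outcomes are drawn in advance, $E_i$ depends on those of $i$ only through the first $n$. The KL divergence per outcome is at most $(2g)^2/(3/16)=4/(3T^2)$. Pinsker's inequality gives
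$$|P_i(E_i)-P_0(E_i)|\le\sqrt{2n/(3T^2)}\le1/4 .$$

Let $e_t$ be the average of $P_0(E_i)$ over live $i$. The average of $P_i(E_i^c)$ is then at least $(3/4-e_t)^+$. Define
$$X=\mathbb E\sum_{t\text{ open}}e_t,\qquad Y=\mathbb E\sum_{t\text{ open}}(3/4-e_t)^+,$$
$$\alpha=\tfrac38\,gnd\,X,\qquad\beta=\tfrac12\,\rho gL\,Y .$$
Since $X+Y\ge3T/8$, either $X\ge T/4$ or $Y\ge T/8$. In the respective cases,
$$\alpha-\frac{gnd}4\ge\frac{gndT}{16}\ge2^{-10}dT^2\qquad\text{or}\qquad\beta\ge\frac{dK}{64T^3}\,Y\ge2^{-9}\frac{dK}{T^2}.\tag{2}$$

**Part (b).** Every episode has nonnegative expected regret. With probability at least $3/4$, an open phase has no special capability. Each call to one of its more than $d/2$ live capabilities then costs at least $g$. These phases contribute at least $\alpha$.

If $i$ is special and $E_i$ fails, at least $L/2$ episodes do not call $i$, and each costs at least $g$. These phases contribute at least $\beta$. Now apply (2).

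**Part (a).** After seeing $\theta_k$, the user looks for the first live $i$ that has $\theta_{k,i}\ge\tau_t$ and fewer than $n$ calls in this phase. If there is one, the user poses the phase's task, calls $i$, and certifies the promise $\theta_{k,i}$. Otherwise the user is *idle*: it poses $r=0$, calls capability 0, and promises zero.

A call to a nonspecial live capability has expected overclaim at least $g$. A call to a special one has expected overclaim at least $-g$, and there are at most $nd/4$ such calls in expectation. The expected overclaim is therefore at least $\alpha-gnd/4$.

Every phase has at least $L-dn\ge L/2$ idle episodes. If $i$ is special and $E_i$ fails, then $\theta_{k,i}<\tau_t=\theta_i^\star-g$ in all of them. The expected underclaim is therefore at least $\beta$. Apply (2) again.

In both parts, some fixed draw of the agent attains the bound proved for the average. ∎

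### A.5 Unrestricted Languages

*Proof of Theorem 3.* While the run stays in the envelope, the quote tested at step $t$ is $V_t(s_t)$ and the observation is $V_{t+1}(s_{t+1})$. Their differences telescope. The last value is either $R_k$ or zero, so their sum is at least $\text{promise}_k-R_k$. The $H$ markets receive at most $NK$ queries in total. Lemma 2(a) gives the overclaim bound.

Fix an episode and let $D_t=\max_s(V_t^{\mathcal P}(s)-V_t(s))^+$, so $D_{H+1}=0$. For $(t,s,c)$ in the envelope,
$$\begin{aligned}\underline{\mathcal P}(s,c,V^{\mathcal P}_{t+1})&\le\underline{\mathcal P}(s,c,V_{t+1})+D_{t+1}\\&\le\theta_t(s,c,V_{t+1})+\sum_{h\in M}A^{(t)}_{h,k}+g+D_{t+1},\end{aligned}$$
where the superscript identifies the market. Hence
$$D_1\le Hg+\sum_t\sum_{h\in M}A^{(t)}_{h,k}.$$
Claims that hold are right in every market. Sum over $I$ and apply Lemma 2(b) with failure probability $\delta/H$ and $Q\le NK$.

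The regret bound follows by adding the two estimates. If $H\ell>NK$, it exceeds $K$ and holds trivially. ∎

### A.6 The Exponent for Changing Goals

We use the following theorem of Abdelkader and Mount (2018). *Fix a dimension $D\ge2$. Let $B\subset\mathbb R^D$ be a convex body lying between two concentric balls of fixed positive radii. For every $g\in(0,1]$, some union of $O(g^{-(D-1)/2})$ ellipsoids is within Hausdorff distance $g$ of $B$.* For $D=1$, a single interval suffices.

*Proof of Theorem 4(a).* We may assume $|S|\ge m$. Put $g=K^{-2/(m+2)}$.

**The language.** Let $\mathcal E$ be a $g$-net, in Hausdorff distance, of the ellipsoids contained in $[-2,2]^{m-1}$. Rounding centers and matrices gives such a net of size $(2m/g)^{O(m^2)}$. For $E\in\mathcal E$ and $y\in[0,1]^{m-2}$, consider
$$\max_{(y',x)\in E}\bigl(x-\|y-y'\|_2\bigr)-4g .$$
This is a convex program of fixed dimension. Compute its value from below to accuracy $g$, clip it to $[0,1]$, and call the result $\beta_E(y)$.

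A claim specifies a pair $(s,c)$, distinct states $o_1,\dots,o_m$, and an ellipsoid $E\in\mathcal E$. It bids zero unless the query is at $(s,c)$ and satisfies
$$a:=v(o_{m-1})\le v(o_i)\le v(o_m)=:b\qquad\text{for all }i .$$
In that case write $v(o_i)=a+(b-a)y_i$ for $i\le m-2$, taking $y=0$ if $a=b$. The bid is $a+(b-a)\beta_E(y)$.

For fixed $m$, there are polynomially many claims. Each has length $O_m(\log(K|S||C|))$.

**A small supporting set.** Fix $(s,c)$ and an ordering $o_1,\dots,o_m$ of a set supporting $\mathcal P(s,c)$. Define
$$f(y)=\min_{p\in\mathcal P(s,c)}\Bigl[\sum_{i\le m-2}p(o_i)y_i+p(o_m)\Bigr].$$
This function is concave, 1-Lipschitz and $[0,1]$-valued. For queries of the form above, $\underline{\mathcal P}(s,c,v)=a+(b-a)f(y)$.

The convex body
$$B=\{(y,x):y\in[0,1]^{m-2},\ -1\le x\le f(y)\}$$
contains a unit cube and lies in $[-1,1]^{m-1}$. By the cited theorem, $O_m(g^{-(m-2)/2})$ members of $\mathcal E$ have a union within distance $2g$ of $B$.

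Every point $(y',x)$ of a selected ellipsoid is within $2g$ of $B$. Since $f$ is 1-Lipschitz, $x\le f(y)+\|y-y'\|_2+4g$. Thus $\beta_E\le f$, and the corresponding claim holds.

Conversely, $(y,f(y))$ is within $2g$ of some selected ellipsoid. For that ellipsoid, $\beta_E(y)\ge f(y)-9g$.

Collect these claims over all pairs $(s,c)$ and all $m!$ orderings. The resulting set $M$ holds throughout and $9g$-supports $\mathcal P$. It satisfies
$$\ell(M)=O_m\bigl(|S||C|\,g^{-(m-2)/2}\log(HK|S||C|/\delta)\bigr).$$
Apply Theorem 3 with the full envelope, so $N=H|S||C|$. The bound follows because
$$gK=\sqrt{Kg^{-(m-2)/2}}=K^{m/(m+2)} .$$
Each quote is found by sorting polynomially many bids. ∎

*Proof of Theorem 4(b).* There is a start state, a state $\bot$, and $m$ outcome states. A safe capability leads to $\bot$, and a risky capability leads to the outcome states.

Put $\rho=1/(2m)$ and let $g\le1/2$. Choose unit vectors $u_1,\dots,u_n\in\mathbb R^m$, each with coordinate sum zero, such that
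$$\langle u_i,u_j\rangle\le1-2g\qquad(i\ne j).$$
Draw independent uniform signs $\xi_j$. With $\bar p$ the uniform distribution on the outcomes, set
$$p_j=\bar p-\rho(1-\xi_jg)u_j .$$
All coordinates of $p_j$ are at least $1/(4m)$. Let the set assigned to the risky capability be the convex hull of $p_1,\dots,p_n$.

Use $n$ consecutive blocks of $L\le1/(4g^2)$ episodes, where $nL\le K$. Any remaining episodes have $r=0$ and use $p_1$. In block $j$, the risky capability follows $p_j$. The task pays $(1+u_{j,o})/2$ at outcome $o$ and $(1-\rho)/2$ at $\bot$.

For $i\ne j$,
$$\langle p_i,u_j\rangle\ge-\rho(1+g)(1-2g)\ge-\rho(1-g)\ge\langle p_j,u_j\rangle .$$
So $p_j$ is a worst member of the hull for task $j$. The guaranteed and actual values of the risky capability coincide, and they exceed the safe value by $\xi_j\rho g/2$. Each wrong choice costs $\rho g/2$.

Earlier blocks carry no information about $\xi_j$. Within block $j$, the KL divergence between the two signs is at most the $\chi^2$-divergence, which is at most $4m(2\rho g)^2\le2g^2$ per call. By Pinsker's inequality, the two laws of the history have total variation distance at most $1/2$. Every choice is therefore wrong with probability at least $1/4$, and
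$$\mathbb E[\text{regret}]\ge\frac{nLg}{16m}.$$

For the first bound, take $g=\tfrac12K^{-2/(m+2)}$ and $L=\lfloor K^{4/(m+2)}\rfloor$. The vectors lie on an $(m-2)$-dimensional sphere and need pairwise distance $2\sqrt g$. A volume argument supplies $\Omega_m(g^{-(m-2)/2})$ of them. We can therefore choose $n\ge1$ with $nL\le K$ and $nL=\Omega_m(K)$. The regret is $\Omega_m(K^{m/(m+2)})$.

For the second bound, take $g=1/4$ and $L=1$. A cap $\{u:\langle u,u_j\rangle\ge1/2\}$ has normalized measure at most $e^{-(m-1)/8}$. A maximal packing thus has at least $e^{(m-1)/8}$ vectors. Taking $n=K$ gives regret at least $K/(64m)$.

In each case, some fixed choice of signs attains the bound. ∎

## Appendix B. Limitations

Soundness here is cumulative, so a surplus in one episode can offset a deficit in another. No nontrivial guarantee for each episode is possible, since an arbitrary agent may fail for the first time at any moment.

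The benchmark is a worst-case guarantee. It is weak when the vocabulary or library expresses little that is dependably true.

Theorem 1 makes assessment efficient but leaves planning, including the production of certificates, to the user. The lower bounds use $H=1$ and do not establish the optimal dependence on $H$ or $\Lambda$, or on $|S|$ and $|C|$ in Theorem 4. We report no experiments.
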